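\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\LS}{\mathcal{L}_{\mathrm{S}}}
\newcommand{\LU}{\mathcal{L}_{\mathrm{U}}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof for Classification from\\ Pairwise Similarity and Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When class labels cannot be collected, a binary classifier can still be trained
from \emph{similar (S)} pairs and \emph{unlabeled (U)} points.
This rests on a theorem of Bao, Niu, and Sugiyama that expresses the classification risk through SU data.
We prove the theorem in full generality by one pointwise identity and one conditioning:
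the loss is an affine function of the prior of the true class,
and that prior is the probability that an independent example is similar.
We then derive the accompanying estimation error bound.
Its published rate is correct but its constant is not;
we show that multiplying the bound by $\sqrt2$ repairs it and that no smaller factor does.
\end{abstract}

\section{Introduction}

Labels are often the most expensive part of a classification problem.
\emph{Weakly-supervised classification} replaces them with cheaper information,
such as noisy labels~\citep{Natarajan}, positive and unlabeled data~\citep{Plessis},
or relations between two examples~\citep{Shimada,Cao,Tate}.
In \emph{SU classification}, introduced by \citet{Bao},
the learner sees unlabeled points and pairs known to share a class.
The main theorem of that paper, its Theorem~1, rewrites the classification risk in terms of these data.
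The learning method and its estimation error bound are both built on this expression.

Three routes to the theorem are available (see Table~\ref{tab:proofs}):
(i) \emph{elimination}~\citep{Bao}, which passes through an auxiliary risk for positive, similar, and dissimilar data;
(ii) \emph{unmixing}~\citep{Lu,Chiang}, which treats the observations as two mixtures of the class-conditional densities and solves a linear system;
and (iii) \emph{noise correction}~\citep{Dan}, which treats similarity as a corrupted label and inverts the transition matrix.
The last route gives the similar-dissimilar risk of \citet{Shimada}, from which the SU risk follows by a further substitution.

\begin{table}[t]
\centering
\caption{Steps in the derivations of the SU risk.}
\label{tab:proofs}
\smallskip
\begin{tabularx}{\textwidth}{l|X}\hline
Route & Steps \\ \hline\hline
Elimination & Expand over four label configurations, derive an auxiliary risk, and eliminate its positive and dissimilar terms. \\ \hline
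Unmixing & Compute the marginal density of a similar pair, solve for four coefficients, and substitute the two mixture proportions. \\ \hline
Noise correction & Compute the posterior of similarity, invert the transition matrix, apply backward correction, and eliminate the dissimilar term. \\ \hline
This paper & Check one pointwise identity and condition once. \\ \hline
\end{tabularx}
\end{table}

Our aim is a proof that computes no density, solves no system, and introduces no auxiliary risk.
Its ingredients have precedents.
The closest is \citet{Dan}, whose noise-free transition matrix records that an example is similar to an independent one with probability equal to its class-prior.
Checking a corrected loss one label at a time is the method of \citet{Natarajan},
and the estimator of \citet{Cao} can be rearranged into our affine function, evaluated at a similarity confidence.
All these arguments, including ours, rest on the same two-dimensional linear relation.
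The saving comes from noticing that the two SU losses are already the \emph{slope} and \emph{intercept} of that relation, so that nothing remains to be solved.

This paper makes three contributions:
\begin{enumerate}
\item We prove the SU risk expression, for every loss, classifier, and class-prior other than $\frac12$,
by a chain of three equalities (Section~\ref{sec:su}).
\item We deduce an estimation error bound, citing only McDiarmid's inequality (Section~\ref{sec:bound}).
It implies Theorem~4 of \citet{Bao} under the within-pair independence used in their proof,
and implies it up to a factor $\sqrt2$ without that independence.
\item We show that this independence fails and that the factor $\sqrt2$ is necessary (Section~\ref{sec:dependence}).
\end{enumerate}

\section{Classification from Pairwise Similarity and Unlabeled Data}
\label{sec:su}

This section fixes the setting and states the main theorem.

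\subsection{Preliminaries}

Let $(X,Y)$ be a labeled example in $\mathcal{X}\times\{+1,-1\}$, where $\mathcal{X}\subset\mathbb{R}^d$.
Write $p$ for the density of $X$, $p_\pm$ for the class-conditional densities,
and $\pi_y\triangleq\Pr(Y=y)$ for the class-priors.
Throughout,
\[
\Delta\triangleq\pi_+-\pi_-=2\pi_+-1\ne0 .
\]
Given a loss $\ell:\mathbb{R}\times\{\pm1\}\to\mathbb{R}_+$, the risk of $f:\mathcal{X}\to\mathbb{R}$ is
\[
R(f)\triangleq\E[\ell(f(X),Y)].
\]
We take $\ell(f(X),+1)$ and $\ell(f(X),-1)$ to be integrable, so that the expectations below are finite.

\subsection{Similar Pairs and Unlabeled Points}

\textbf{Similar Pairs:}
Let $(X',Y')$ be an independent copy of $(X,Y)$, and put $\pi_\rS\triangleq\Pr(Y=Y')=\pi_+^2+\pi_-^2$.
Following \citet[Eq.~(2)]{Bao}, $p_\rS$ is the law of $(X,X')$ conditioned on $Y=Y'$.
We observe $n_\rS$ i.i.d.\ pairs $(x_{\rS,i},x'_{\rS,i})$ from $p_\rS$.

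\medskip\noindent
\textbf{Unlabeled Points:}
We also observe $n_\rU$ i.i.d.\ points $x_{\rU,i}$ from $p$.

\subsection{Risk Expression with SU Data}

The two SU losses are
\[
\LS(z)\triangleq\frac{\ell(z,+1)-\ell(z,-1)}{\Delta},
\qquad
\LU(z)\triangleq\frac{\pi_+\ell(z,-1)-\pi_-\ell(z,+1)}{\Delta}.
\]

\begin{theorem}[{\citealp[Theorem~1]{Bao}}]
\label{thm:risk}
The classification risk satisfies
\[
R(f)=\pi_\rS\,\E_{(X,X')\sim p_\rS}\!\left[\frac{\LS(f(X))+\LS(f(X'))}{2}\right]
+\E_{X\sim p}\big[\LU(f(X))\big].
\]
\end{theorem}
The whole proof is in Appendix~\ref{app:risk}.

To see why the theorem holds, draw the line through $(\pi_-,\ell(z,-1))$ and $(\pi_+,\ell(z,+1))$.
Its slope is $\LS(z)$ and its intercept is $\LU(z)$, so
\[
\ell(z,y)=\pi_y\LS(z)+\LU(z).
\]
The label now enters only through the weight $\pi_y$.
Keeping an example only when an independent partner shares its class applies exactly this weight.

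By Theorem~\ref{thm:risk}, the risk is estimated without bias by
\begin{equation}
\widehat R(f)\triangleq
\frac{\pi_\rS}{n_\rS}\sum_{i=1}^{n_\rS}\frac{\LS(f(x_{\rS,i}))+\LS(f(x'_{\rS,i}))}{2}
+\frac1{n_\rU}\sum_{i=1}^{n_\rU}\LU(f(x_{\rU,i})).
\label{eq:estimator}
\end{equation}

\section{Estimation Error Bound}
\label{sec:bound}

We turn to the minimization of Eq.~\eqref{eq:estimator} over a class $\F$.
Let $f^*$ and $\widehat f$ minimize $R$ and $\widehat R$ over $\F$, respectively.
As usual, $\widehat f$ and suprema over $\F$ are assumed measurable.

\begin{definition}
For i.i.d.\ points $X_i$ with density $\mu$ and independent uniform signs $\sigma_i$,
the Rademacher complexity of $\F$ is
\[
\mathfrak{R}(\F;n,\mu)\triangleq\E\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if(X_i).
\]
\end{definition}

We keep the assumptions of \citet{Bao}:
$\mathfrak{R}(\F;n,\mu)\le C_\F/\sqrt n$ for all $n$ and $\mu$;
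$\|f\|_\infty\le C_b$ for all $f\in\F$;
and $\ell$ is $\rho$-Lipschitz in its first argument.
Let $C_\ell$ be the maximum of $\ell(z,t)$ over $|z|\le C_b$ and $t=\pm1$.\footnote{%
\citet{Bao} write $C_\ell=\sup_t\ell(C_b,t)$ and use it as a bound on the loss over this whole range.
The two definitions agree when $\ell(z,t)=\psi(tz)$ with $\psi$ convex or monotone, which covers all their examples.
For general losses the maximum is needed; see the end of Appendix~\ref{app:sharp}.}
Their Theorem~4 asserts that, with probability at least $1-\delta$, the error $R(\widehat f)-R(f^*)$ is at most
\begin{equation}
B\triangleq\frac{4\rho C_\F+C_\ell\sqrt{2\log(4/\delta)}}{|\Delta|}
\left(\frac{2\pi_\rS}{\sqrt{2n_\rS}}+\frac1{\sqrt{n_\rU}}\right).
\label{eq:published}
\end{equation}

\begin{theorem}
\label{thm:bound}
Let $N=n_\rS$ and $0<\delta<1$. With probability at least $1-\delta$,
\begin{equation}
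R(\widehat f)-R(f^*)\le\frac{2\rho C_\F+C_\ell\sqrt{2\log(2/\delta)}}{|\Delta|}
\left(\frac{2\pi_\rS}{\sqrt N}+\frac1{\sqrt{n_\rU}}\right).
\label{eq:bound}
\end{equation}
If the $2n_\rS$ similar points are instead drawn independently from the marginal of $p_\rS$,
the same holds with $N=2n_\rS$.
\end{theorem}
Appendix~\ref{app:bound} contains the proof.

The right-hand side of Eq.~\eqref{eq:bound} is at most $B$ for $N=2n_\rS$, and at most $\sqrt2B$ for $N=n_\rS$.
In both cases we obtain the parametric rate $\mathcal{O}_p(1/\sqrt{n_\rS}+1/\sqrt{n_\rU})$.

\section{Relation between Pairing and Estimation Error}
\label{sec:dependence}

Here we explain why Theorem~\ref{thm:bound} has two cases.
Lemma~1 of \citet{Bao} treats the two points of a similar pair as independent.
They have the same marginal, but they are independent only \emph{given their common class},
which is positive with probability $q\triangleq\pi_+^2/\pi_\rS$.
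Hence, for bounded $g$,
\[
\mathrm{Cov}_{p_\rS}\big(g(X),g(X')\big)=q(1-q)\big(\E_{p_+}[g]-\E_{p_-}[g]\big)^2 ,
\]
which is in general positive.
This dependence invalidates the bound~\eqref{eq:published} itself.

\begin{theorem}
\label{thm:sharp}
Let $1\le\kappa<\sqrt2$, and let $\ell(z,t)=\max\{-tz,\,0,\,(1-tz)/2\}$ be the double-hinge loss.
There are a distribution, a linear-in-parameter class satisfying the assumptions of Section~\ref{sec:bound},
sample sizes $n_\rS,n_\rU$, and $\delta\in(0,1)$ such that
\[
\Pr\big(R(\widehat f)-R(f^*)>\kappa B\big)>\delta .
\]
For $\kappa=1$, one may take $\pi_+=0.7$.
\end{theorem}
The example is constructed in Appendix~\ref{app:sharp}.

Thus $\sqrt2$ is the smallest universal factor that makes Eq.~\eqref{eq:published} a valid bound.

\medskip\noindent
\emph{Remark:}
The proof that equal weights within a pair minimize the variance \citep[Theorem~2]{Bao} also uses independence, but that conclusion survives.
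Under $p_\rS$, the variables $V=\LS(f(X))$ and $V'=\LS(f(X'))$ have the same variance.
When it is finite, $V+V'$ and $V-V'$ are uncorrelated, so
$\mathrm{Var}(\alpha V+(1-\alpha)V')=\mathrm{Var}(\frac{V+V'}2)+(\alpha-\frac12)^2\,\mathrm{Var}(V-V')$.

\section{Conclusion}

We obtained the SU risk expression by writing the loss as an affine function of the class-prior
and reading that prior as a probability of similarity.
The estimation error bound followed by treating each pair as one observation.
Its rate is the published one, while the published bound must be multiplied by $\sqrt2$ in the worst case.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:risk}}
\label{app:risk}

For both labels $y$,
\[
\pi_y\LS(z)+\LU(z)
=\frac{\pi_y-\pi_-}{\pi_+-\pi_-}\,\ell(z,+1)+\frac{\pi_+-\pi_y}{\pi_+-\pi_-}\,\ell(z,-1)
=\ell(z,y).
\]
Since $Y'$ is independent of $(X,Y)$, we have $\pi_Y=\Pr(Y'=Y\mid X,Y)$. Therefore
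\begin{align*}
R(f)-\E[\LU(f(X))]
&=\E\big[\pi_Y\,\LS(f(X))\big]\\
&=\E\big[\mathbf{1}\{Y=Y'\}\,\LS(f(X))\big]
=\pi_\rS\,\E\big[\LS(f(X))\bigm|Y=Y'\big].
\end{align*}
The last expectation is over $p_\rS$ by definition, and is unchanged when $X$ and $X'$ are exchanged.
Averaging its two forms gives the theorem. \qed

\section{Proof of Theorem~\ref{thm:bound}}
\label{app:bound}

We use the inequality of \citet{McDiarmid}:
if $W$ is a function of independent variables, and changing the $i$th variable changes $W$ by at most $c_i$,
then with probability at least $1-\delta$,
\[
W\le\E W+\sqrt{\tfrac12\textstyle\sum_ic_i^2\,\log(1/\delta)} .
\]
One lemma handles both samples.
It takes whole tuples as the independent units, as is customary in contrastive learning~\citep{Saunshi}.
Its proof is the standard coordinatewise proof of contraction~\citep{LT,Mohri,Maurer},
arranged so that the same step also performs symmetrization.

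\begin{lemma}
\label{lem:blocks}
Consider $n$ i.i.d.\ blocks of $k$ points.
Each point has density $\mu$, and the points within a block may be dependent.
Let $h$ be $L$-Lipschitz and map $[-C_b,C_b]$ into an interval of length $M$.
Let $D(f)$ be $\bar h(f)\triangleq\E_{X\sim\mu}[h(f(X))]$ minus the average of $h\circ f$ over all $nk$ points.
Then, with probability at least $1-\delta$,
\[
W\triangleq\sup_{f\in\F}D(f)-D(f^*)\le\frac{2LC_\F+M\sqrt{2\log(1/\delta)}}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
For bounded $A:\F\to\mathbb{R}$, a point $X\sim\mu$, and an independent uniform sign $\sigma$,
\begin{align}
\E\sup_f\big\{A(f)+\bar h(f)-h(f(X))\big\}
&\le\sup_f\Big\{\tfrac{A(f)}2+\bar h(f)\Big\}+\E\sup_g\Big\{\tfrac{A(g)}2-h(g(X))\Big\}\nonumber\\
&\le\E\sup_{f,g}\Big\{\tfrac{A(f)+A(g)}2+h(f(X))-h(g(X))\Big\}\nonumber\\
&\le\E\sup_{f,g}\Big\{\tfrac{A(f)+A(g)}2+Lf(X)-Lg(X)\Big\}\nonumber\\
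&=\E\sup_f\big\{A(f)+2L\sigma f(X)\big\}.
\label{eq:step}
\end{align}
The second line uses $\sup\E\le\E\sup$.
In the third, the Lipschitz condition gives $L|f(X)-g(X)|$,
and the absolute value can be dropped because $f$ and $g$ may be exchanged.

Let $X_1,\dots,X_n$ be the points at one fixed position of the blocks; these are i.i.d.
Apply Eq.~\eqref{eq:step} to $i=1,\dots,n$ in turn,
conditioning on the variables with other indices and collecting their terms in $A$. This gives
\[
\E\sup_f\frac1n\sum_{i=1}^n\big\{\bar h(f)-h(f(X_i))\big\}
\le2L\,\mathfrak{R}(\F;n,\mu)\le\frac{2LC_\F}{\sqrt n}.
\]
Now $D$ is the average of these deviations over the $k$ positions,
a supremum of averages is at most the average of the suprema, and $\E D(f^*)=0$.
Hence $\E W\le2LC_\F/\sqrt n$.
Changing one block changes each $D(f)$ by at most $M/n$, and thus $W$ by at most $2M/n$.
McDiarmid's inequality finishes the proof.
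\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Apply Lemma~\ref{lem:blocks} to each sample, with $\delta/2$ in place of $\delta$ and the following parameters:
\[
\begin{array}{c|cccc}
 & h & L & M & n\\ \hline
\rS & \pi_\rS\LS & 2\pi_\rS\rho/|\Delta| & 2\pi_\rS C_\ell/|\Delta| & N\\
\rU & \LU & \rho/|\Delta| & C_\ell/|\Delta| & n_\rU
\end{array}
\]
The S blocks are pairs when $N=n_\rS$ and single points when $N=2n_\rS$; the U blocks are single points.
The values of $M$ hold because, on $[-C_b,C_b]$,
we have $\Delta\LS\in[-C_\ell,C_\ell]$ and $\Delta\LU\in[-\pi_-C_\ell,\pi_+C_\ell]$.
Theorem~\ref{thm:risk} gives $R-\widehat R=D_\rS+D_\rU$.
Since $\widehat R(\widehat f)\le\widehat R(f^*)$,
\[
R(\widehat f)-R(f^*)\le(R-\widehat R)(\widehat f)-(R-\widehat R)(f^*)\le W_\rS+W_\rU ,
\]
and a union bound yields Eq.~\eqref{eq:bound}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}
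\label{app:sharp}

\textbf{Model:}
Let $\mathcal{X}=[-1,1]\setminus\{0\}$, with $p_+$ uniform on $(0,1]$ and $p_-$ uniform on $[-1,0)$.
Draw the S and U samples independently of each other.
Let $\F$ consist of $f_w(x)=w\,\mathrm{sign}(x)$ for $|w|\le1$.
Its Rademacher complexity is $\E|\frac1n\sum_i\sigma_i|\le1/\sqrt n$,
so we may take $C_\F=C_b=\rho=C_\ell=1$, under either definition of $C_\ell$.

For $|z|\le1$ we have $\ell(z,t)=(1-tz)/2$, so $\LS(z)=-z/\Delta$ and $\LU(z)=\frac12+z/(2\Delta)$.
Let $\bar S$ and $\bar U$ be the averages of the hidden labels of the pairs and of the unlabeled points. Then
\[
R(f_w)=\frac{1-w}2,\qquad
\widehat R(f_w)=\frac12+\frac{w}{2\Delta}\big(\bar U-2\pi_\rS\bar S\big).
\]
If $\Delta>0$ and $\bar U>2\pi_\rS\bar S$, the empirical minimizer is $f_{-1}$ and the estimation error equals $1$.

\medskip\noindent
\textbf{Parameters:}
Put $m\triangleq\Delta/\pi_\rS=2q-1$.
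Choose $\pi_+>\frac12$ close enough to $\frac12$ that $\kappa^2<2(1-m^2)$.
For $\kappa=1$, the value $\pi_+=0.7$ qualifies, since $m^2=400/841<\frac12$.
By continuity at $s=m/2$, there are a rational $s\in(0,m/2)$ and a number $c$ with
\[
c_0\triangleq\frac{(m-s)^2}{2(1-m^2)}<c<\frac{m^2}{4\kappa^2}.
\]
Let $r=(1+s)/2$, and let $n\to\infty$ through integers for which $rn$ is an integer.
Set $n_\rS=n$, $n_\rU=n^2$, and $\delta=4e^{-cn}$. Then
\[
\kappa B=\kappa\,\frac{4+\sqrt{2cn}}{\Delta}\left(\frac{\sqrt2\,\pi_\rS}{\sqrt n}+\frac1n\right)
\longrightarrow\frac{2\kappa\sqrt c}{m}<1 .
\]
It remains to show that the error equals $1$ with probability greater than $\delta$.

\medskip\noindent
\textbf{Failure Probability:}
Let $K(u)=u\log\frac uq+(1-u)\log\frac{1-u}{1-q}$.
We have $K(q)=K'(q)=0$, and $K''(u)=\frac1{u(1-u)}\le\frac4{1-m^2}$ on $[\frac12,q]$.
Since $q-r=(m-s)/2$, Taylor's theorem gives $K(r)\le c_0$.
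The number of positive pairs has law $\mathrm{Bin}(n,q)$, and $rn$ is a mode of $\mathrm{Bin}(n,r)$. Hence
\[
\Pr(\bar S=s)=e^{-nK(r)}\Pr\big(\mathrm{Bin}(n,r)=rn\big)\ge\frac{e^{-c_0n}}{n+1}.
\]
Also $\E\bar U=\Delta>2\pi_\rS s$, so $\Pr(\bar U>2\pi_\rS s)\to1$ by the law of large numbers.
By independence of the two samples, for large $n$,
\[
\Pr\big(R(\widehat f)-R(f^*)=1\big)\ge\frac{e^{-c_0n}}{2(n+1)}>4e^{-cn}=\delta ,
\]
which proves the theorem. \qed

\medskip\noindent
\emph{Remark:}
The same example shows why $C_\ell$ must bound the loss on all of $[-C_b,C_b]$.
Take $C_b=2$, and alter $\ell$ outside $|z|\le1$ so that it remains nonnegative and $1$-Lipschitz and vanishes at $z=\pm2$.
With $\sup_t\ell(C_b,t)=0$ in place of $C_\ell$, the quantity $B$ would be independent of $\delta$ and tend to $0$,
although the error still equals $1$ with positive probability.

\end{document}
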